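\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\Tr{{\rm Tr}}
\def\bmt{\bm{\theta}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{A projection proof of the curse of random quantum data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How well a quantum learning model generalizes depends on the states it receives. Zhang \emph{et al.} showed that when these states come from a $2$-design, training lowers the test loss by at most an exponentially small amount, both for the quantum kernel method and for quantum neural networks with a frozen tangent kernel. In this work, we derive both bounds from one projection inequality, which is proved by completing a square. The argument needs no random matrix theory, no expansion of the inverse kernel, and no Haar integration formulas. For the kernel method we recover the original leading coefficient, with explicit error terms and for labels that may depend on the states. For neural networks we halve the original bound on the improvement and extend it to every training step. We also correct an accompanying estimate on the spectrum of the tangent kernel.
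\end{abstract}

\maketitle

\section{Introduction}

Quantum kernel methods~\cite{havlicek,schuld} and quantum neural networks (QNNs) built from variational circuits~\cite{cerezo} are two standard models of quantum machine learning. Both suffer from the size of the Hilbert space. Gradients of random circuits vanish exponentially~\cite{mcclean}, overly expressive embeddings give kernels that concentrate and fail to generalize~\cite{huang,kubler,thanasilp}, and no-free-lunch theorems limit the learning of unknown dynamics~\cite{poland,wang}. Zhang, Liu, Liu, Jiang, Hsieh, and Tao~\cite{zhang} isolated the part of this difficulty that is caused by the input states. Their main result, the \emph{curse of random quantum data}, consists of Theorems~1 and~2 of Ref.~\cite{zhang}. It says that on $2$-design inputs, training barely improves the test loss of the kernel method, or of a QNN whose quantum neural tangent kernel (QNTK)~\cite{liu} is frozen.

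The original proofs are two separate moment calculations. The first controls the kernel matrix by a theorem on random matrices with independent columns~\cite{vershynin}, expands its inverse to first order, and averages the resulting terms one at a time. The second integrates products of Jacobian entries and residuals over the target unitary and the test state. Since the two conclusions are so similar, one may ask whether a single elementary fact accounts for both.

In this paper, we give such a fact. On $2$-design inputs, the expected test loss is, up to a constant, a squared Euclidean distance between observables. Training moves the observable within a subspace that has at most one dimension per sample, so only the projection of the initial error onto this subspace can be removed. It remains to check in each model that the projection is small.

The ingredients have a history. Counting dimensions to limit a linear method goes back at least to Barron~\cite{barron}; see Ref.~\cite{kamath} and especially the note of Hsu~\cite{hsu} for its use on kernel methods. Restricting to the event that a quantum Gram matrix is close to the identity is a step in Refs.~\cite{kubler,zhang}. The two trace identities that we need for QNNs occur inside the calculation of Ref.~\cite{zhang}. Our contribution is to combine these ideas into a short proof of bounds relative to the \emph{initial} loss. The proofs of our theorems do not invoke any result of these works.

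\section{Theoretical results}

\subsection{Background and notation}

We work with $N$ qubits and put $d=2^N$. The training set $\A$ and the test set $\B$ consist of samples $(\rho_s,y_s)$, each a pure state with a real label. A Hermitian matrix $M$ predicts $z_s=\Tr[M\rho_s]$, with residual $r_s=z_s-y_s$ and losses
\begin{equation}
\L_{\A}[M]=\frac{1}{2|\A|}\sum_{a\in\A}r_a^2,\qquad
\L_{\B}[M]=\frac{1}{2|\B|}\sum_{b\in\B}r_b^2 .
\end{equation}
We write $\L_{\A}(t)$ and $\L_{\B}(t)$ for the losses at training step $t$, and $\bm r_{\A}(t)$ for the vector of training residuals. The initial parameter $\bmt(0)$ is fixed. A random initialization that is independent of everything else is covered by conditioning on it. A random state $\rho$ or unitary $U$ is a \emph{$2$-design} if the first and second moments of $\rho$, or of $U\otimes\overline U$, equal those under the Haar measure.

The quantum kernel method uses the observable $O_{\rm qkm}(\bmt)=\sum_{a\in\A}\theta_a\rho_a$ and the kernel matrix $k_{aa'}=\Tr[\rho_a\rho_{a'}]$. Training ends at the interpolating parameter $\bmt(\infty)=k^{-1}\bm y_{\A}$, so that
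\begin{equation}\label{eq:qkm}
\bmt(0)-\bmt(\infty)=k^{-1}\bm r_{\A}(0).
\end{equation}

A QNN uses $O_{\rm qnn}(\bmt)=V(\bmt)^\dag OV(\bmt)$, where the unitary $V(\bmt)$ is differentiable in $\bmt\in\mathbb R^D$. With $O_j:=\partial O_{\rm qnn}/\partial\theta_j$, the QNTK between two samples is
\begin{equation}\label{eq:qntk}
K_{ss'}=\frac1D\sum_{j=1}^D\Tr[O_j\rho_s]\,\Tr[O_j\rho_{s'}],
\end{equation}
and $K$ denotes its restriction to $\A$. In the \emph{frozen QNTK regime}, the kernel keeps its value at $\bmt(0)$, and a gradient step of size $\eta$ changes $z_s$ by $-\eta D|\A|^{-1}\sum_aK_{sa}r_a$. Hence
\begin{equation}\label{eq:frozen}
z_b(t)=z_b(0)+\sum_{a\in\A}c_a(t)K_{ba},
\end{equation}
with coefficients $c_a(t)$ determined by the training set. The trained predictor of Ref.~\cite{zhang} is the case $\bm c(\infty)=-K^{-1}\bm r_{\A}(0)$. We use only the form of Eq.~(\ref{eq:frozen}).

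\subsection{Generalization error with random quantum data}

For independent $2$-design states, the two bounds of Ref.~\cite{zhang} are
\begin{align}
\E\L_{\B}(\infty)&\gtrsim\E\L_{\B}(0)-\frac{|\A|}{2^{N-1}}\,\E\sqrt{\L_{\A}(0)\L_{\B}(0)},\label{eq:old1}\\
\E\L_{\B}(\infty)&\geq\left(1-\frac{|\A|}{2^{2N}-1}\right)\E\L_{\B}(0).\label{eq:old2}
\end{align}
The first is asserted with high probability for the kernel method on datasets of size below $2^{N/2}$. Its derivation treats the labels as constants. The sign $\gtrsim$ absorbs factors close to one, as well as terms with prefactor $4^{-N}$ that are quadratic in $\bmt(0)$ and the labels. The second bound concerns a frozen QNN that learns a random unitary. We prove the following forms of these bounds in Appendix~\ref{app:gen}.

\begin{theorem}\label{thm:qkm}
Let the samples in $\A$ and $\B$ be independent, with $2$-design states and square-integrable labels. A label may depend on its own state. Put $v=|\B|^{-1}\sum_{b\in\B}{\rm Var}(y_b)$, and let $\delta\in(0,1)$ satisfy $\epsilon:=|\A|/(2^N\sqrt\delta)<1$. Then there is an event $\Omega$ of probability at least $1-\delta$, determined by the training states, on which $k$ is invertible and for which the quantum kernel method satisfies
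\begin{equation}\label{eq:thm1}
\E_\Omega\L_{\B}(\infty)\geq\E_\Omega\L_{\B}(0)-\frac1{1-\epsilon}\left(\frac{|\A|}{2^{N-1}}\,\E_\Omega\sqrt{\L_{\A}(0)\L_{\B}(0)}+\frac{R}{4^N}\right).
\end{equation}
Here $\E_\Omega$ is the expectation conditional on $\Omega$, and $R=\|\bmt(0)\|_2^2+|\A|v/(1-\delta)$.
\end{theorem}

\begin{theorem}\label{thm:qnn}
Let $\Tr[O]=0$, and let the labels be $y_s=\Tr[OU\rho_sU^\dag]$. Assume that the target $U$ and each test state are $2$-designs, and that $U$, the training states, and the test states are independent of one another. Then, in the frozen QNTK regime, at every step $t\leq\infty$,
\begin{equation}\label{eq:thm2}
\E\L_{\B}(t)\geq\left(1-\frac{|\A|}{2(2^{2N}-1)}\right)\E\L_{\B}(0).
\end{equation}
The training states may have any distribution.
\end{theorem}

Theorem~\ref{thm:qnn} implies Eq.~(\ref{eq:old2}). To obtain Eq.~(\ref{eq:old1}), take $\delta=|\A|/2^N$ in Theorem~\ref{thm:qkm}, so that $\epsilon=\sqrt\delta$. For $|\A|<2^{N/2}$ this gives $\delta<2^{-N/2}$ and $\epsilon<2^{-N/4}$. In fact both tend to zero whenever $|\A|=o(2^N)$, and $|\B|$ is unrestricted. For constant labels we have $v=0$, and the remainder $4^{-N}\|\bmt(0)\|_2^2$ is a term of the kind absorbed by $\gtrsim$. It vanishes under zero initialization. For general labels the remainder is $\mathcal O(|\A|/4^N)$, provided that $v$ and the entries of $\bmt(0)$ are bounded.

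We remark that both qualifications in Eq.~(\ref{eq:old1}) are needed. Samples from a finite design can coincide, which makes $k$ singular, so an exceptional event must be excluded. Appendix~\ref{app:remainder} shows that the bound is false without an additive term of order $4^{-N}$.

\subsection{Spectrum of QNTK with random quantum data}

Ref.~\cite{zhang} complements its main result with the statement that the QNTK is exponentially small on random data. We prove this in the following form.

\begin{theorem}\label{thm:spec}
Let $V(\bmt)=\prod_{j=D}^1e^{-iH_j\theta_j/2}W_j$, with Hermitian unitaries $H_j$ and fixed unitaries $W_j$. If every training state is a $2$-design, then for each fixed $\bmt$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:thm3}
\lambda_{\max}[K(\bmt)]\leq\frac{|\A|}{\delta}\,\frac{\|O\|_F^2}{4^N}.
\end{equation}
\end{theorem}

Theorem~3 of Ref.~\cite{zhang} has the factor $1+C|\A|\sqrt{\ln|\A|}/(2^N\delta)$ in place of $|\A|/\delta$. That stronger statement fails for every $C$ independent of $N$. Appendix~\ref{app:spec} contains the proof of Theorem~\ref{thm:spec} and a counterexample with one gate. The exponential suppression survives for datasets of polynomial size, and the generalization bounds do not depend on this estimate.

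\section{Discussion}

In this manuscript, we have derived both halves of the curse of random quantum data from one inequality, Lemma~\ref{lem:proj} below. In the kernel method, the target is fixed and the subspace of possible updates is spanned by isotropic random vectors. In the QNN, the subspace may be fixed and the target is isotropic. The inequality also explains the two different rates. Changes in the traceless part of the observable contribute only at order $|\A|/4^N$ in either model. The larger term $|\A|/2^{N-1}$ comes from changing the trace, which shifts all predictions by a constant. A kernel model can do this, whereas unitary conjugation cannot.

The proof of Theorem~\ref{thm:qnn} never uses the values of the coefficients in Eq.~(\ref{eq:frozen}). It therefore also covers ridge regularization, minibatch training, and singular $K$. It does use the frozen kernel, since otherwise the subspace of updates could depend on the target. The convergence theorems of Ref.~\cite{zhang} for structured datasets address a different question and are not treated here.

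\appendix

\section{Technical Lemmas}

Let $\T$ be the real vector space of traceless Hermitian $d\times d$ matrices, with inner product $\<X,Z\>=\Tr[XZ]$ and norm $\|\cdot\|_F$. Its dimension is $d^2-1$. Throughout the appendices we write
\[
X^\circ=X-\frac{\Tr[X]}{d}I,\qquad \kappa=\frac1{d(d+1)},\qquad n=|\A| .
\]

\subsection{A lemma about $2$-designs}

The first lemma says that $2$-designs are isotropic in $\T$. It is standard, and we include the usual twirling argument (cf.\ Ref.~\cite{dankert}).

\begin{lemma}\label{lem:iso}
Let $X,Z\in\T$ be fixed, let the unitary $U$ and the state $\rho$ be $2$-designs, and put $X_U=U^\dag XU$. Then
\begin{align}
\E X_U&=0,&\E\big[\<Z,X_U\>X_U\big]&=\frac{\|X\|_F^2}{d^2-1}\,Z,\label{eq:isoU}\\
\E\rho^\circ&=0,&\E\big[\<Z,\rho^\circ\>\rho^\circ\big]&=\kappa Z.\label{eq:iso}
\end{align}
\end{lemma}

\begin{proof}
Only two moments are involved, so we may take $U$ to be Haar distributed. The law of $X_U$ is then invariant under unitary conjugation. Expand $X_U=\sum_ix_i\sigma_i/\sqrt d$ in the $d^2-1$ non-identity Pauli strings. Conjugation by a string that anticommutes with $\sigma_i$ flips the sign of $x_i$. For $i\neq j$, conjugation by a string that anticommutes with $\sigma_i\sigma_j$ flips the sign of $x_ix_j$. Thus $\E x_i=\E x_ix_j=0$. The $\sigma_i$ are unitarily conjugate to one another, so the numbers $\E x_i^2$ are equal, and they sum to $\|X\|_F^2$. This proves Eq.~(\ref{eq:isoU}). Eq.~(\ref{eq:iso}) is the case $X=(|0\>\<0|)^\circ$, for which $\|X\|_F^2=1-1/d$.
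\end{proof}

\subsection{A lemma about the test loss}

Suppose that the test states are $2$-designs and the test labels are square-integrable. Let $\E_{\B}$ be the expectation over the test set, and define
\begin{equation}\label{eq:Y}
Y=\frac1{\kappa|\B|}\sum_{b\in\B}\E_{\B}[y_b\rho_b^\circ]\in\T .
\end{equation}
This matrix plays the role of the target observable.

\begin{lemma}[Projection inequality]\label{lem:proj}
Let $P$ be the orthogonal projection onto a subspace $\S\subseteq\T$. For fixed Hermitian matrices $M,M'$ with $(M-M')^\circ\in\S$,
\begin{equation}\label{eq:proj}
\E_{\B}\big(\L_{\B}[M]-\L_{\B}[M']\big)\leq\frac{|\Tr[M-M']|}{d}\,\E_{\B}\sqrt{2\L_{\B}[M]}+\frac\kappa2\,\|P(M^\circ-Y)\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $M-M'=\tau I+\Delta$ with $\Delta\in\S$. Let $r_b$ be the residuals of $M$, and let $\bar r$ be their average over $\B$. The residuals of $M'$ are $r_b-u_b$, where $u_b=\tau+\<\Delta,\rho_b^\circ\>$. Eqs.~(\ref{eq:iso}) and (\ref{eq:Y}) give
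\[
\E_{\B}u_b^2=\tau^2+\kappa\|\Delta\|_F^2,\qquad
\frac1{|\B|}\sum_b\E_{\B}[r_b\rho_b^\circ]=\kappa(M^\circ-Y).
\]
The left side of Eq.~(\ref{eq:proj}) therefore equals
\[
\frac1{|\B|}\sum_b\E_{\B}\Big[r_bu_b-\frac{u_b^2}2\Big]
=\tau\,\E_{\B}\bar r-\frac{\tau^2}2+\kappa\Big(\<\Delta,P(M^\circ-Y)\>-\frac12\|\Delta\|_F^2\Big),
\]
where we inserted $P$ using $\Delta\in\S$. Now apply $|\bar r|\leq\sqrt{2\L_{\B}[M]}$ and $\<\Delta,Z\>-\frac12\|\Delta\|_F^2\leq\frac12\|Z\|_F^2$.
\end{proof}

\section{Generalization error with $2$-design inputs}\label{app:gen}

In both proofs we fix the training data and apply Lemma~\ref{lem:proj} to the initial observable $M$ and the trained observable $M'$.

\subsection{Quantum kernel method}

\begin{proof}[Proof of Theorem~\ref{thm:qkm}]
Let $q_{aa'}=\<\rho_a^\circ,\rho_{a'}^\circ\>$, so that $k=q+\bm e\bm e^T/d$ with $\bm e=(1,\dots,1)^T$. The diagonal entries of $q-I$ equal $-1/d$. By independence and Eq.~(\ref{eq:iso}), the other entries have second moment $\kappa(1-1/d)\leq d^{-2}$. Hence $\E\|q-I\|_F^2\leq n^2/d^2=\delta\epsilon^2$. By Markov's inequality, the event $\Omega=\{\|q-I\|_F\leq\epsilon\}$ has probability at least $1-\delta$. On $\Omega$, the eigenvalues of $q$ lie in $[1-\epsilon,1+\epsilon]$. Since $k\succcurlyeq q$, the matrices $q$, $q^{-1}$, and $k^{-1}$ then all have operator norm at most $1/(1-\epsilon)$.

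Fix a training set in $\Omega$. Take $M=O_{\rm qkm}(\bmt(0))$, $M'=O_{\rm qkm}(\bmt(\infty))$, and $\S={\rm span}\{\rho_a^\circ\}_{a\in\A}$. For the first term of Eq.~(\ref{eq:proj}), Eq.~(\ref{eq:qkm}) gives
\[
|\Tr[M-M']|=|\bm e^Tk^{-1}\bm r_{\A}(0)|\leq\frac{\sqrt n\,\|\bm r_{\A}(0)\|_2}{1-\epsilon}=\frac{n\sqrt{2\L_{\A}(0)}}{1-\epsilon}.
\]
For the second term, put $w_a=\<Y,\rho_a^\circ\>$. Since $q$ is the Gram matrix of the basis $\{\rho_a^\circ\}$ of $\S$,
\[
\frac12\|P(M^\circ-Y)\|_F^2\leq\|M^\circ\|_F^2+\|PY\|_F^2
=\bmt(0)^Tq\,\bmt(0)+\bm w^Tq^{-1}\bm w
\leq\frac{\|\bmt(0)\|_2^2+\|\bm w\|_2^2}{1-\epsilon}.
\]
As $\kappa\leq d^{-2}$, Lemma~\ref{lem:proj} yields
\begin{equation}\label{eq:pointwise}
\E_{\B}\big(\L_{\B}(0)-\L_{\B}(\infty)\big)\leq\frac1{1-\epsilon}\left(\frac{2n}d\,\E_{\B}\sqrt{\L_{\A}(0)\L_{\B}(0)}+\frac{\|\bmt(0)\|_2^2+\|\bm w\|_2^2}{d^2}\right).
\end{equation}

For constant labels, $Y=0$ and $\bm w=\bm 0$. In general, Eqs.~(\ref{eq:iso}) and (\ref{eq:Y}) and the Cauchy--Schwarz inequality give
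\[
\kappa\|Y\|_F^2=\frac1{|\B|}\sum_b\E\big[(y_b-\E y_b)\<Y,\rho_b^\circ\>\big]\leq\sqrt{v\,\kappa\|Y\|_F^2}.
\]
Thus $\E\|\bm w\|_2^2=n\kappa\|Y\|_F^2\leq nv$, and so $\E_\Omega\|\bm w\|_2^2\leq nv/(1-\delta)$. Averaging Eq.~(\ref{eq:pointwise}) over training sets in $\Omega$ proves Eq.~(\ref{eq:thm1}).
\end{proof}

\subsection{Quantum neural network}

\begin{proof}[Proof of Theorem~\ref{thm:qnn}]
Fix $U$ and the training states, and let $M=O_{\rm qnn}(\bmt(0))\in\T$. By Eqs.~(\ref{eq:qntk}) and (\ref{eq:frozen}), the predictions at step $t$ are those of
\[
M'=M+\sum_{a\in\A}c_a(t)\Phi_a,\qquad \Phi_a=\frac1D\sum_{j=1}^D\Tr[O_j\rho_a]\,O_j .
\]
The space $\S={\rm span}\{\Phi_a\}_{a\in\A}$ has dimension at most $n$ and does not depend on $U$. Both $\Tr[O_{\rm qnn}(\bmt)]$ and $\Tr[O_{\rm qnn}(\bmt)^2]$ are constant in $\bmt$. Differentiating them gives $\Tr[O_j]=0$ and $\<M,O_j\>=0$. Hence $\S\subseteq\T$, $\Tr[M-M']=0$, and $PM=0$.

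The labels are $y_b=\<U^\dag OU,\rho_b^\circ\>$, so $Y=U^\dag OU$ by Eq.~(\ref{eq:iso}). Apply Lemma~\ref{lem:proj} and average over $U$, using Eq.~(\ref{eq:isoU}) on an orthonormal basis of $\S$:
\[
\E_U\E_{\B}\big(\L_{\B}(0)-\L_{\B}(t)\big)\leq\frac\kappa2\,\E_U\|PY\|_F^2=\frac{\dim\S}{2(d^2-1)}\,\kappa\|O\|_F^2 .
\]
Moreover, Eq.~(\ref{eq:iso}) and $\E_UY=0$ give
\[
\E_U\E_{\B}\L_{\B}(0)=\frac\kappa2\,\E_U\|M-Y\|_F^2=\kappa\|O\|_F^2 .
\]
These two relations prove Eq.~(\ref{eq:thm2}) for every choice of training states, and hence on average.
\end{proof}

\subsection{Necessity of the remainder in Theorem~\ref{thm:qkm}}\label{app:remainder}

This example is not used in the proofs above. For $d=2^N$ there are $d+1$ orthonormal bases such that vectors from different bases have squared overlap $1/d$~\cite{wootters}. The uniform distribution on their $1/\kappa$ vectors is a $2$-design~\cite{klappenecker}. Use this design with $|\A|=2$, $|\B|=1$, zero labels, and $\bmt(0)=(1,-1)^T$. Fix any two distinct training states and put $\gamma=1-k_{12}\geq1-1/d$. Then $\bmt(\infty)=\bm0$, and
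\[
\L_{\B}(\infty)=0,\qquad \L_{\A}(0)=\frac{\gamma^2}2,\qquad \E_{\B}\L_{\B}(0)=\frac\kappa2\|\rho_1-\rho_2\|_F^2=\kappa\gamma .
\]
The quantity $\Tr[\rho_a\rho_b]-1/d$ vanishes unless $\rho_b$ belongs to the same basis as $\rho_a$, and its mean absolute value is $2\kappa(1-1/d)$. Therefore $\E_{\B}|r_b(0)|\leq4\kappa$ and $\E_{\B}\sqrt{\L_{\A}(0)\L_{\B}(0)}\leq2\kappa\gamma$. For any constant $C>0$,
\[
\E_{\B}\L_{\B}(0)-C\,\frac{|\A|}{2^{N-1}}\,\E_{\B}\sqrt{\L_{\A}(0)\L_{\B}(0)}\geq\kappa\gamma\Big(1-\frac{8C}d\Big)=\frac{1-o(1)}{4^N}.
\]
Since $\L_{\B}(\infty)=0$, Eq.~(\ref{eq:old1}) requires an additive error of at least $(1-o(1))4^{-N}$ here, even if its coefficient is enlarged by a constant factor. The remainder in Theorem~\ref{thm:qkm} is $2\cdot4^{-N}$.

\section{Spectral bound for the quantum neural tangent kernel}\label{app:spec}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
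Let $V_j=\prod_{l=j}^1e^{-iH_l\theta_l/2}W_l$. Then $O_j=\frac i2[V_j^\dag H_jV_j,O_{\rm qnn}(\bmt)]$. This matrix is traceless, and $\|O_j\|_F\leq\|O\|_F$ because $V_j^\dag H_jV_j$ is unitary. Since $K\succcurlyeq0$, Eq.~(\ref{eq:iso}) gives
\begin{equation}\label{eq:trace}
\E\lambda_{\max}[K]\leq\E\,\Tr[K]=\frac{n\kappa}D\sum_{j=1}^D\|O_j\|_F^2\leq n\kappa\|O\|_F^2 .
\end{equation}
Markov's inequality and $\kappa\leq4^{-N}$ finish the proof.
\end{proof}

For the counterexample, let $\sigma^x,\sigma^y,\sigma^z$ act on the first qubit. Take $D=1$, $W_1=I$, $H_1=\sigma^x$, $O=\sigma^z$, and $\theta_1=0$. Then $O_1=\sigma^y$, the matrix $K$ has rank at most one, and
\[
\lambda_{\max}[K]=\sum_{a\in\A}\big(\Tr[\sigma^y\rho_a]\big)^2 .
\]
In particular, Eq.~(\ref{eq:trace}) holds with equality.

Now draw $n=2$ independent Haar states. A Haar state is a normalized standard complex Gaussian vector $\bm g$. In an eigenbasis of $\sigma^y$ we have $\Tr[\sigma^y\rho]=\sum_i\pm|g_i|^2/\|\bm g\|_2^2$, with equally many signs of each kind. By the central limit theorem and the law of large numbers, $\sqrt d\,\Tr[\sigma^y\rho]$ converges in distribution to a standard normal variable as $N\to\infty$. Thus $d\lambda_{\max}[K]$ converges to a $\chi^2$ variable with two degrees of freedom. Since $\|O\|_F^2=d$, Theorem~3 of Ref.~\cite{zhang} with $\delta=1/2$ would give $d\lambda_{\max}[K]\leq1+\mathcal O(1/d)$ with probability at least $1/2$. This probability tends to $1-e^{-1/2}<0.4$, a contradiction.

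\end{document}
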